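# Transient Recovery by a Saturated Disturbance Observer under Arbitrarily Switching Bounded Inertia and Forces

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies the disturbance observer (DOB) that Byun et al. used for aerial plug-pulling. Their main theorem states, without a rate, that the DOB recovers the nominal trajectory within one smooth mode. We show that the same structure, with a common filter in all channels, recovers an exponentially stable nominal trajectory when the forces and the inertia are only bounded and measurable. No dwell time or mode detection is needed. The normalized input gain must lie in a known range $[k_1,k_2]$, the filter must satisfy a disc condition, and the saturation must be wide enough. For filter time constant $\epsilon$, the error is $O(\epsilon)$ for suitably initialized filters and $O(\epsilon\log(1/\epsilon))$ for bounded initial states. Examples attain both orders. With two or more inputs and radial saturation, we also find two exact thresholds, apart from their boundary cases. The disc condition is necessary. Moreover, the DOB can work with any compensation bound above $(k_1+k_2)/(2\sqrt{k_1k_2})$ times the ideal one, and no controller that reacts non-instantaneously can work below it.

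## I. INTRODUCTION

When an aerial manipulator makes or breaks contact, the force acting on it and its effective inertia change together. Byun et al. [1] studied this for a multirotor pulling a plug out of a socket. They split the task into wire-pulling (WP), stabilizing (ST) and free-flight (FF) modes, each with its own DOB. Their Theorem 1 states that, in the WP mode, the attitude stays within any prescribed distance of the nominal one if the filter time constant $\epsilon$ is small enough.

That theorem assumes $\mathcal C^2$ forces and inertia, so it stops at the separation of the plug. It also excludes stick-slip friction and a wire that repeatedly slackens. The restriction comes from Tikhonov's theorem, which needs the DOB to settle near a slowly moving quasi-steady state. We show that the DOB does not have to settle.

### A. Related Works

The saturated DOB is due to Back and Shim [2], and was applied to aerial robots in [3], [4], [1]. Ha and Back [5] allowed a nonlinear nominal gain. Freidovich and Khalil [6] obtained recovery with an extended high-gain observer. These analyses differentiate the uncertainty. The disc condition used below appears in [2], [5] as a sufficient condition.

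For extended state observers, Xue and Huang [7] bounded the transient error under piecewise smooth disturbances with separated jumps. Chen et al. [8] characterized the admissible uncertainty of a scalar control gain. Kim and Berger [9] recently treated merely bounded disturbances with a funnel-based DOB, for fixed single-input linear plants. For aerial manipulators, Yadav et al. [10] proved ultimate boundedness under switching, using the mode signal and an average dwell time.

Integral sliding mode control [11] also rejects bounded measurable disturbances, by discontinuous feedback. We ask what the continuous DOB already in use can guarantee, and whether another controller could succeed with a smaller input.

### B. Contributions

We consider square plants with a common relative degree and an exponentially stable nominal trajectory.

- **Recovery without regularity.** Under the disc condition and a saturation margin, Theorem 1 gives an error rate that is uniform over bounded measurable forces and input gains in a known ball. If the ideal compensation is piecewise smooth with bounded variation per unit time, as in [1], the margin is not needed.
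- **Exact filter condition and rates.** Theorem 2 shows that the orders $\epsilon$ and $\epsilon\log(1/\epsilon)$ are attained. With at least two inputs, it shows that recovery can fail whenever the disc condition is strictly violated.
- **Least input.** With at least two inputs, Theorems 1 and 3 determine the least Euclidean bound on the compensation that permits recovery under arbitrary switching. The DOB approaches this bound, and no non-instantaneous controller goes below it.

To our knowledge, these results are not available in the works above. The main step is an exact identity, which reduces recovery to bounding the part of the DOB signal that the saturation cuts off. It is a nonlinear, saturated counterpart of the factor $1-Q(s)$ in linear DOB theory [12].

### C. Outline

Section II gives the tools and notation. Section III describes the plant and Section IV the controller. Section V proves the main theorem and applies it across mode changes. Section VI proves the converse results.

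## II. PROBLEM SETUP

### A. Preliminary: Two Standard Facts

*Strict bounded real lemma* [13]. If $A$ is Hurwitz and $\sup_\omega\|C(i\omega I-A)^{-1}B\|<1$, there is $X\succ0$ with
$$A^\top X+XA+XBB^\top X+C^\top C\prec0 .$$

*Convex functions.* Let $W$ be convex and $\ell$-Lipschitz. Its one-sided directional derivative $W'(\zeta;g)$ exists, is $\ell$-Lipschitz in $g$, and is at most $W(\zeta+g)-W(\zeta)$. Along an absolutely continuous curve, $\frac{d}{dt}W(\zeta)=W'(\zeta;\dot\zeta)$ almost everywhere.

### B. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|\zeta|_X=(\zeta^\top X\zeta)^{1/2}$. The closed ball of radius $\rho$ about $y$ is $\mathcal B_\rho(y)$. Also, $s_+=\max\{s,0\}$, $\partial=d/dt$, and $e_1$ is the first unit vector. Solutions are absolutely continuous and satisfy their equations almost everywhere.

### C. Scenario

The vehicle follows an attitude reference while its contact state changes at unknown times. One controller runs throughout and is not told the mode. The aim is to keep the attitude and its rate close to those of the nominal closed loop at all times.

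## III. SWITCHED MODEL OF AERIAL PLUG-PULLING

### A. Attitude Dynamics in Each Mode

Let $\eta$ be the Euler angles, $\tau$ the body torque, and $Q(\eta)\dot\eta$ the body angular velocity. As in [1], the arm follows a prescribed motion. In the WP mode,
$$\ddot\eta=F+M^{-1}Q^\top\tau, \tag{1}$$
where $M\succ0$ is the attitude block of the constrained inertia matrix.

In the ST and FF modes, eliminating the translational acceleration from the Euler–Lagrange equations again gives (1). There $M\succ0$ is a Schur complement of the free inertia matrix. In every mode we put $M^*=Q^{-\top}MQ^{-1}$.

### B. General Plant

We analyze
$$\eta^{(r)}=F(t)+G(t)\tau,\qquad \eta,\tau\in\mathbb R^n,\quad r\ge1. \tag{2}$$
Here $F(t)$ and the invertible matrix $G(t)$ are the values of the unknown terms along the solution. They are measurable, and may depend on the state, the mode and unmodelled variables. Model (1) has $n=3$ and $r=2$.

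## IV. NOMINAL MODEL AND CONTROLLER DESIGN

### A. Nominal Model

Let $x=(\eta,\dots,\eta^{(r-1)},x_c)$, where $x_c$ is the state, if any, of an outer controller $\dot x_c=f_c(t,x)$ with output $\tau_0(t,x)$. The nominal model is
$$\eta^{(r)}=\bar a(t,x):=\bar F(t,x)+\bar G(t,x)\tau_0(t,x),$$
with $\bar G$ invertible. Write the nominal closed loop as $\dot x=f(t,x)$, and let $\bar x$ be its solution with $\bar x(0)=x(0)$.

The actual loop differs from it only by the term
$$w:=\eta^{(r)}-\bar a(t,x)$$
in the equation for $\eta^{(r-1)}$.

### B. Controller Design

Let $P(s)=\sum_{k=0}^rP_ks^k$ be a real Hurwitz polynomial of degree $r$ with $P_0=1$. Let $\Lambda(t,x)$ be invertible, and let $\Pi:\mathbb R^n\to\mathbb R^n$ be bounded and 1-Lipschitz. The DOB is
$$\begin{aligned}P(\epsilon\partial)q&=\eta,& P(\epsilon\partial)p&=\Lambda\bar G\tau,\\ u&=p-\Lambda(q^{(r)}-\bar F),\quad& \tau&=\tau_0+(\Lambda\bar G)^{-1}\Pi(u).\end{aligned} \tag{3}$$
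For $P(s)=(s^2+a_1s+a_0)/a_0$, this is the controller of [1] with the same coefficients in each channel.

Define the *normalized gain* and the *ideal compensation* by
$$K=\Lambda G\bar G^{-1}\Lambda^{-1},\qquad u^*=\Lambda\bar G\big(G^{-1}(\bar a-F)-\tau_0\big).$$
Substitution gives
$$\Lambda w=K(\Pi(u)-u^*),\qquad \Lambda\bar G\tau=\Lambda(\bar a-\bar F)+\Pi(u). \tag{4}$$

We call $\Pi$ *radial of level* $\rho>0$ if $\Pi(u)=\varphi(|u|)u/|u|$ and $\Pi(0)=0$. Here $\varphi$ is bounded, nondecreasing and 1-Lipschitz, with $\varphi(s)=s$ for $s\le\rho$ and $\varphi(s)<s$ for $s>\rho$. The projection onto $\mathcal B_\rho(0)$ is an example.

We will also use the filters
$$P^h(s)=1+\frac{(1+s)^r-1}{h},\qquad 0<h<1. \tag{5}$$
Their roots satisfy $(1+s)^r=1-h$, so $P^h$ is Hurwitz and has a real root. When $a_1^2>4a_0$, the filter of [1] is $P^h$ with $h=4a_0/a_1^2$, after rescaling $\epsilon$ by $2/a_1$.

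### C. Initial States of the Filters

For a signal $y$, let $\mathbf y=(y,\epsilon\dot y,\dots,\epsilon^{r-1}y^{(r-1)})$. Put
$$z=q^{(r)},\qquad Z=|\mathbf p(0)|+|\mathbf z(0)|.$$
Differentiating the first filter gives
$$\sum_{k=0}^rP_k\,\epsilon^{j+k}q^{(j+k)}=\epsilon^j\eta^{(j)},\qquad 0\le j<r. \tag{6}$$

Solving (6) for increasing $j$ shows that $Z=O(\epsilon^{-r})$ when the initial plant and filter states lie in a compact set. Solving it for decreasing $j$ shows that any $\mathbf z(0)$ can be assigned through $q(0),\dots,q^{(r-1)}(0)$. For the filter of [1], we get $Z=0$ from
$$p(0)=\dot p(0)=0,\qquad \dot q(0)=\dot\eta(0),\qquad q(0)=\eta(0)-\epsilon\frac{a_1}{a_0}\dot\eta(0).$$

## V. STABILITY AND ROBUSTNESS ANALYSIS

### A. Assumptions and Main Theorem

**Assumption 1.** The solution $\bar x$ exists for $t\ge0$, and there are $d,\lambda_0>0$ and $k_0\ge1$ with the following properties.

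1. On the tube $\mathcal T=\{(t,x):|x-\bar x(t)|\le d\}$, the maps $f$ and $\tau_0$ are bounded, measurable in $t$, and uniformly Lipschitz in $x$. The maps $\bar F$, $\Lambda$ and $\Lambda^{-1}$ are bounded and Lipschitz in $(t,x)$ there.
2. Every nominal solution $y$ with $|y(s)-\bar x(s)|\le d/k_0$ exists for $t\ge s$ and satisfies
$$|y(t)-\bar x(t)|\le k_0e^{-\lambda_0(t-s)}|y(s)-\bar x(s)|.$$

Fix $0<k_1\le1\le k_2$ and put $m=(k_1+k_2)/2$ and $\delta=(k_2-k_1)/2$. The next assumption involves a bound $R\ge0$ and a margin factor $\gamma$, which the theorem supplies.

**Assumption 2.** As long as the solution has stayed in $\mathcal T$, we have $\|K(t)-mI\|\le\delta$, and one of the following two cases holds.

- **(A)** $|u^*(t)|\le R$, and $\Pi$ is radial of level $\rho\ge\gamma R$. In this case set $u^\circ=0$ and $V=0$.
- **(B)** $m=1$ and $|u^*(t)-u^\circ(t)|\le R$. Here $u^\circ$ is piecewise absolutely continuous, with variation at most $V$ on each interval of length at most one. The map $\Pi$ is the identity on each ball $\mathcal B_{\gamma R}(u^\circ(t))$.

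A symmetric $K$ satisfies the gain bound exactly when its eigenvalues lie in $[k_1,k_2]$. Symmetry is not required.

The *disc condition* is
$$|P(i\omega)-1+m|>\delta\qquad\text{for all }\omega\in\mathbb R. \tag{7}$$

**Theorem 1.** *Suppose that (7) holds.*

*(i) There is a finite $\gamma$, depending only on $P,k_1,k_2$, with the following property. Under Assumptions 1 and 2 there are $c_*,e_*>0$ such that, whenever*
$$\mathcal E:=\epsilon\big(1+V+\log(1+Z)\big)\le e_*,$$
*every solution of (2)–(3) satisfies*
$$|x(t)-\bar x(t)|+|\tau_0(t,x(t))-\tau_0(t,\bar x(t))|\le c_*\mathcal E \tag{8}$$
*on its whole interval of existence, and has no finite escape time. The constants depend only on $P,k_1,k_2,R,\sup|\Pi|$ and the bounds in Assumption 1.*

*(ii) If $P=P^h$ with $0<h<1/k_2$, then (7) holds automatically, and in case (A) one may take*
$$\gamma=\gamma_h:=\gamma_0\sqrt{1+\frac{h\delta^2}{m(1-hm)}},\qquad \gamma_0:=\frac{k_1+k_2}{2\sqrt{k_1k_2}}. \tag{9}$$

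For fixed $V$, the error is thus $O(\epsilon)$ when $Z$ is bounded. It is $O(\epsilon\log(1/\epsilon))$ on compact sets of initial states.

**Remark 1.** For the filter of [1], put $y=\omega^2/a_0$. Then
$$|P(i\omega)-1+m|^2-\delta^2=\big(y-\sqrt{k_1k_2}\big)^2+\Big(\frac{a_1^2}{a_0}-\big(\sqrt{k_2}-\sqrt{k_1}\big)^2\Big)y .$$
Hence (7) is equivalent to $a_1/\sqrt{a_0}>\sqrt{k_2}-\sqrt{k_1}$. For $m=1$, it holds whenever $a_1^2\ge2a_0$.

**Remark 2.** The setting of [1, Theorem 1] is case (B) with $R=0$ and $u^\circ=u^*$. There $\|K-I\|\le\delta<1$, the map $\Pi$ fixes the values of $u^*$, and $u^*$ is a Lipschitz function of $(t,x)$. Since $\dot x$ is bounded (Lemma 1), $V$ can be chosen independently of $\epsilon$.

Our filter hypotheses differ from those printed in [1] in two ways. We use a common filter, because the change to fast variables needs the filters to commute with $\Lambda$. We also impose (7), whereas [1] allows all positive $a_0,a_1$. Theorem 2(b) shows that such a restriction is needed even for smooth plants of the form (2). Asymptotic nominal stability, which [1] assumes, is treated in Remark 3.

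### B. Proof of Theorem 1

Fix an interval $[0,T)$ on which the solution stays in $\mathcal T$. The letter $c$ denotes constants with the dependence stated in the theorem. In particular, they do not depend on $T,\epsilon,V$ or $Z$.

The equation $P(\epsilon\partial)y=v$ has the companion realization
$$\epsilon\dot{\mathbf y}=A\mathbf y+Bv,\qquad y=C\mathbf y.$$
The matrix $A$ is Hurwitz, every $n\times n$ block of $A,B,C$ is a multiple of $I$, and $AC^\top=-B$. With $N=[P_1I\ \cdots\ P_rI]$, we also have
$$v-y=\epsilon N\dot{\mathbf y}. \tag{10}$$
These relations apply to $(y,v)=(p,\Lambda\bar G\tau)$. Differentiating the first filter $r$ times shows that they also apply to $(y,v)=(z,\eta^{(r)})$.

Choose $\lambda_1>0$ with $\|e^{As}\|\le ce^{-\lambda_1s}$ for $s\ge0$, and set $t_1=\epsilon\lambda_1^{-1}\log(1+Z)$.

**Lemma 1.** *On $[0,T)$,*
$$|w|+|\dot x|\le c,\qquad |\mathbf p|+|\mathbf z|\le c\big(1+Ze^{-\lambda_1t/\epsilon}\big).$$
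*For $t_1\le s\le t<T$ with $t-s\le1$,*
$$\Big|\int_s^tw\Big|\le c\epsilon+c\int_s^t|u-\Pi(u)|. \tag{11}$$

*Proof.* Since $u^\circ=\Pi(u^\circ)$, we have $|u^*|\le R+\sup|\Pi|$. By (4), the signals $w$, $\dot x$ and both filter inputs $\Lambda\bar G\tau$, $\eta^{(r)}$ are bounded. Variation of constants bounds $\mathbf p$ and $\mathbf z$.

By (3) and (4),
$$\Lambda\bar G\tau-p=\Lambda(\bar a-z)-(u-\Pi(u)).$$
Write $w=(\eta^{(r)}-z)+(z-\bar a)$ and apply (10) to both filters. This gives the exact identity
$$w=\epsilon N\dot{\mathbf z}-\epsilon\Lambda^{-1}N\dot{\mathbf p}-\Lambda^{-1}\big(u-\Pi(u)\big). \tag{12}$$
After $t_1$, the vectors $\mathbf p$ and $\mathbf z$ are bounded by $c$. Along the solution, $\Lambda^{-1}$ is bounded and Lipschitz in time. Integrating (12), with one integration by parts in the second term, gives (11). ∎

It remains to bound the clipped part $u-\Pi(u)$. Define the fast variable
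$$\zeta=\mathbf p-(I_r\otimes\Lambda)\mathbf z+C^\top(\Lambda\bar F-u^\circ),$$
which satisfies $C\zeta=u-u^\circ$.

**Lemma 2.** *On $[t_1,T)$ we have $|\zeta|\le c$ and $|\epsilon\dot\zeta-g|\le c\epsilon(1+|\dot u^\circ|)$, where*
$$g=A\zeta+B\big[(I-K)(\Pi(u)-u^\circ)+K(u^*-u^\circ)\big]. \tag{13}$$
*The jumps of $\zeta$ have the same size as those of $u^\circ$.*

*Proof.* The bound on $\zeta$ follows from Lemma 1, and only the term $u^\circ$ can jump. The matrix $I_r\otimes\Lambda$ commutes with $A$, and $(I_r\otimes\Lambda)B=B\Lambda$. Using $AC^\top=-B$, we get
$$\epsilon\dot{\mathbf p}-(I_r\otimes\Lambda)\epsilon\dot{\mathbf z}=A\zeta+B\big(\Lambda\bar F-u^\circ+\Lambda\bar G\tau-\Lambda\eta^{(r)}\big).$$
By (4), the last bracket equals $\Pi(u)-u^\circ-K(\Pi(u)-u^*)$, so the right side is $g$. The remaining terms of $\dot\zeta$ are
$$-(I_r\otimes\dot\Lambda)\mathbf z+C^\top\big(\partial(\Lambda\bar F)-\dot u^\circ\big).$$
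Their norm is at most $c(1+|\dot u^\circ|)$. ∎

**Lemma 3.** *Under (7), there are $\gamma,\lambda>0$, depending only on $P,k_1,k_2$, and a convex $c$-Lipschitz function $W\ge0$ with $W(0)=0$, such that Assumption 2 implies*
$$W'(\zeta;g)\le-\lambda W(\zeta),\qquad |C\zeta|\le\gamma R+cW(\zeta). \tag{14}$$

*Proof.* Put $A_m=A+(1-m)BC$. Then $g=A_m\zeta+By+BK(u^*-u^\circ)$, where
$$y=(I-K)(\Pi(u)-u^\circ)-(1-m)(u-u^\circ).$$
We claim that $|y|\le\delta|C\zeta|$. In case (B), this holds because $m=1$ and $\Pi$ is 1-Lipschitz and fixes $u^\circ$. In case (A), $\Pi(u)=\vartheta u$ for some $\vartheta\in[0,1]$, so
$$y=\big[\vartheta(mI-K)+(1-\vartheta)(m-1)I\big]u.$$
The claim then follows from $|m-1|\le\delta$.

For $k$ between $1$ and $m$, condition (7) shows that $P-1+k$ has no imaginary root. It is Hurwitz at $k=1$, and hence at $k=m$. Therefore $A_m$ is Hurwitz, and
$$C(sI-A_m)^{-1}B=(P(s)-1+m)^{-1}I.$$
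By (7) and the bounded real lemma, there are $X\succ0$ and $\lambda>0$ with
$$A_m^\top X+XA_m+XBB^\top X+\delta^2C^\top C\preceq-2\lambda X.$$
We choose $X$ for $n=1$ and take its Kronecker product with $I$.

Since $2\zeta^\top XBy\le|B^\top X\zeta|^2+|y|^2$, we obtain $\zeta^\top X(A_m\zeta+By)\le-\lambda|\zeta|_X^2$. Put $\beta=k_2\|X^{1/2}B\|/\lambda$. As $\|K\|\le k_2$, the derivative of $|\cdot|_X$ at $\zeta$ in the direction $g$ is at most $-\lambda(|\zeta|_X-\beta R)$. This also holds at $\zeta=0$, where $y=0$. Thus (14) holds with
$$W(\zeta)=(|\zeta|_X-\beta R)_+,\qquad \gamma=\beta\|CX^{-1/2}\|.\qquad∎$$

For the filters (5), a different function gives the explicit margin.

**Lemma 4.** *Let $P=P^h$ with $0<h<1/k_2$. Then (7) holds, and in case (A) the conclusion of Lemma 3 holds with $\gamma=\gamma_h$.*

*Proof.* Since $0<hm<1$ and $|1+i\omega|\ge1$,
$$h\,|P^h(i\omega)-1+m|=|(1+i\omega)^r-(1-hm)|\ge hm>h\delta.$$
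This is (7).

*Step 1: an invariant ball.* Let $S(v)=v-hK(v-u^*)$. Put $b=hm$, $\chi=\delta/m$ and $\kappa=1+b\chi^2/(1-b)$. Definition (9) says that $\kappa=\gamma_h^2(1-\chi^2)$.

For $|v|\le\gamma_hR$, let $\alpha_1=|(1-b)v+bu^*|$ and $\alpha_2=|v-u^*|$. Then $|S(v)|\le\alpha_1+b\chi\alpha_2$, and
$$\alpha_1^2+b(1-b)\alpha_2^2=(1-b)|v|^2+b|u^*|^2.$$
The Cauchy–Schwarz inequality gives
$$\begin{aligned}|S(v)|^2&\le\kappa\big((1-b)\gamma_h^2+b\big)R^2\\&=\big(1-b+b\chi^2+b(1-\chi^2)\big)\gamma_h^2R^2=\gamma_h^2R^2.\end{aligned}$$
So $S$ maps $\mathcal B_{\gamma_hR}(0)$ into itself. Also, $\|I-hK\|\le1-hk_1$. The distance $D(v)=(|v|-\gamma_hR)_+$ to this ball therefore satisfies
$$D(S(v))\le(1-hk_1)D(v)\qquad\text{for all }v. \tag{15}$$

*Step 2: cascade coordinates.* Let $\zeta_1=u,\zeta_2,\dots,\zeta_r$ be the blocks of $\zeta$, and let $\zeta_{r+1}$ be the last block of $g$. Define
$$\xi_j=\sum_{l=0}^{j-1}\binom{j-1}{l}\zeta_{l+1},\qquad 1\le j\le r+1.$$
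For $j\le r$, Pascal's rule shows that the derivative of $\xi_j$ in the direction $g$ is $\xi_{j+1}-\xi_j$. By (5), the last block of (13) reads
$$u+\frac{\xi_{r+1}-u}{h}=(I-K)\Pi(u)+Ku^*.$$
Equivalently,
$$\xi_{r+1}=(1-h)(u-\Pi(u))+S(\Pi(u)).$$

A radial map of level at least $\gamma_hR$ satisfies $|u-\Pi(u)|+D(\Pi(u))=D(u)$. Together with (15) and $k_1\le1$, this gives
$$D(\xi_{r+1})\le\theta^rD(\xi_1),\qquad \theta:=(1-hk_1)^{1/r}\in(0,1).$$

*Step 3: the function $W$.* Let $W(\zeta)=\sum_{j=1}^r\theta^{1-j}D(\xi_j)$. Since $D$ is convex,
$$W'(\zeta;g)\le\sum_{j=1}^r\theta^{1-j}\big(D(\xi_{j+1})-D(\xi_j)\big)\le-(1-\theta)W(\zeta).$$
Finally, $|C\zeta|=|\xi_1|\le\gamma_hR+W(\zeta)$. ∎

The last lemma uses the usual argument for extending averaging estimates to infinite time [14, Ch. 5].

**Lemma 5.** *There are $\nu_0,c_0>0$, depending only on Assumption 1, with the following property. Suppose that $|\int_s^tw|\le\nu\le\nu_0$ whenever $0\le s\le t<T$ and $t-s\le1$. Then $|x-\bar x|\le c_0\nu$ on $[0,T)$.*

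*Proof.* Choose an integer $H\ge1$ with $k_0e^{-\lambda_0H}\le1/2$. Let $L_f$ be the Lipschitz constant of $f$, and put $\nu'=H\nu e^{L_fH}$. Take $\nu_0$ small enough that $2\nu'\le d/k_0$.

Suppose that $|x(jH)-\bar x(jH)|\le2\nu'$, as is true for $j=0$. The nominal solution $y$ with $y(jH)=x(jH)$ stays in $\mathcal T$. Gronwall's inequality gives $|x-y|\le\nu'$ on $[jH,(j+1)H]\cap[0,T)$. Hence $|x-\bar x|\le(2k_0+1)\nu'$ there. If $(j+1)H<T$, the error at that time is at most $\frac12(2\nu')+\nu'=2\nu'$. Induction finishes the proof. ∎

*Proof of Theorem 1.* Take $W$ from Lemma 3 for part (i), and from Lemma 4 for part (ii). By Lemma 2, on $[t_1,T)$,
$$\epsilon\frac{d}{dt}W(\zeta)\le-\lambda W(\zeta)+c\epsilon(1+|\dot u^\circ|).$$
At a jump of $u^\circ$, the value of $W$ increases by at most $c$ times the size of the jump. Also, $0\le W(\zeta)\le c$. Integrating over $[s,t]\subset[t_1,T)$ with $t-s\le1$ gives
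$$\int_s^tW(\zeta)\le c\epsilon(1+V).$$

The map $\Pi$ is 1-Lipschitz and fixes every point of $\mathcal B_{\gamma R}(u^\circ)$. Hence, by (14),
$$|u-\Pi(u)|\le2(|u-u^\circ|-\gamma R)_+\le cW(\zeta).$$
Now (11) gives $|\int_s^tw|\le c\epsilon(1+V)$. Before $t_1$ we use only $|w|\le c$, which adds at most $ct_1$. Thus $|\int_s^tw|\le c\mathcal E$ on every subinterval of $[0,T)$ of length at most one.

For small $e_*$, Lemma 5 gives $|x-\bar x|\le c\mathcal E\le d/2$ on $[0,T)$. By continuity, the solution never reaches the boundary of $\mathcal T$. The Lipschitz property of $\tau_0$ gives (8). Both filters are stable linear systems whose inputs are bounded on bounded intervals, so no state escapes in finite time. ∎

**Remark 3.** Suppose that the exponential estimate in Assumption 1 is replaced by a class-$\mathcal{KL}$ estimate $\psi(|y(s)-\bar x(s)|,t-s)$. Then the error still tends to zero uniformly as $\mathcal E\to0$, and only Lemma 5 changes. Given $\sigma\in(0,d)$, choose a small $\sigma'>0$ with $\psi(\sigma',0)+\sigma'\le\sigma$, and then $H$ with $\psi(\sigma',H)\le\sigma'/2$. If $\nu'\le\sigma'/2$, the same induction bounds the error by $\sigma'$ at the times $jH$ and by $\sigma$ in between.

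### C. Analysis for the Entire Operation

For (1), choose a constant $\bar J\succ0$ and set $\Lambda=\bar J^{1/2}Q$ and $\bar G=Q^{-1}\bar J^{-1}$. Then
$$K=\bar J^{1/2}(M^*)^{-1}\bar J^{1/2},\qquad u^*=\bar J^{-1/2}(\tau^*-\tau_0),$$
where $\tau^*=G^{-1}(\bar a-F)$ is the torque that would produce the nominal acceleration. This $K$ is the matrix used in [1, Lemma 2], although $\bar G$ is printed there as $\bar J^{-1}Q^\top$.

**Corollary 1.** *Let Assumption 1 hold. Suppose that in every mode, while the state is in $\mathcal T$,*
$$\bar J/k_2\preceq M^*\preceq\bar J/k_1,\qquad |\bar J^{-1/2}(\tau^*-\tau_0)|\le R.$$
*Choose $a_1^2>4k_2a_0$ and a radial $\Pi$ of level at least $\gamma_hR$, where $h=4a_0/a_1^2$. Then (8) holds with $V=0$, for small $\mathcal E$, along every solution without state resets. The constants do not depend on the number or timing of the mode changes.*

*Proof.* The inertia bounds give $k_1I\preceq K\preceq k_2I$. Apply Theorem 1(ii). ∎

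A reset is handled by restarting the comparison. If $\dot\eta$ jumps by $\Delta$, then $\mathbf p$ is continuous and $\mathbf z$ jumps by $(0,a_0\Delta/\epsilon)$. Suppose that the hypotheses hold around the nominal solution starting at the new state. By Lemma 1, the corollary applies to that solution with $Z$ replaced by $c(1+Z)+a_0|\Delta|/\epsilon$. The filters need not be reinitialized.

## VI. SHARPNESS RESULTS & DISCUSSION

### A. Test Setup

Take $\Lambda=\bar G=I$, $\bar F=0$, and a static feedback $\tau_0=-Lx$ that makes the nominal loop Hurwitz. Let $x(0)=0$. Then $\bar x\equiv0$ and Assumption 1 holds. Any pair $(K,u^*)$ is realized by
$$G=K,\qquad F=(I-K)\tau_0-Ku^*.$$

Put $\mathrm{err}=\sup_{0\le t\le1}|x(t)|$. Integrating $\eta^{(r)}=-Lx+w$ gives
$$\Big|\int_0^tw\Big|\le(1+\|L\|)\,\mathrm{err},\qquad 0\le t\le1. \tag{16}$$

Under the DOB we have $u=p-z$, so
$$P(\epsilon\partial)u=(I-K)\Pi(u)+Ku^*. \tag{17}$$
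We set $\mathbf p(0)=0$. By (6), any $\mathbf u(0)$ can then be assigned, with
$$|q^{(j)}(0)|\le c\,\epsilon^{r-j}|\mathbf u(0)|,\qquad 0\le j<r. \tag{18}$$

For $n\ge2$, identify the first two coordinates with $\mathbb C$. For $k\in\mathbb C$ and $v\in\mathbb C\setminus\{0\}$, let $K[k,v]$ act on $\mathbb C$ by
$$y\mapsto my+(k-m)\,v\,\overline{(y/v)},$$
where the bar is complex conjugation. On the other coordinates let it act as $mI$. This matrix is symmetric, its eigenvalues lie in $[m-|k-m|,\,m+|k-m|]$, and it sends $v$ to $kv$.

### B. Filter Condition and Rates

**Theorem 2.** *In the test setup, the following hold for all small $\epsilon$, with initial filter states in a fixed compact set and constants $c>0$ independent of $\epsilon$.*

*(a) Let $n\ge2$ and $|P(i\omega)-1+m|<\delta$ for some $\omega$. For every radial $\Pi$, of any level, there is a continuous periodic symmetric $K(t)$, depending on $\epsilon$, with eigenvalues in $[k_1,k_2]$, such that $u^*\equiv0$ gives $\mathrm{err}\ge c$.*

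*(b) In the situation of (a), let $m=1$ and $\rho>0$. There is a bounded $\mathcal C^1$ map $\Pi$, with $\|\partial\Pi/\partial u\|\le1$ and equal to the identity on $\mathcal B_\rho(0)$, for which the fixed plant $K=(1-\delta)I$, $u^*=0$ gives $\mathrm{err}\ge c$.*

*(c) Let $K=I$ and let $\Pi$ be radial. If $u^*\equiv Re_1$ with $R>0$ and $Z=0$, then $\mathrm{err}\ge c\epsilon$. If $P$ has a real root and $u^*\equiv0$, some initial filter states give $\mathrm{err}\ge c\epsilon\log(1/\epsilon)$.*

Rotating solutions are a known way to show that small-gain conditions are tight for complex perturbations [15]. Here a fast oscillation is not enough, because it may average out. We need one for which $w$ has nonzero mean.

*Proof.* (a) Since $m>\delta$, we have $\omega\ne0$. Let $\rho$ be the level of $\Pi$. For a small $b>0$, put
$$u(t)=b+\rho e^{i\omega t/\epsilon},\qquad k(t)=1-\frac{b+P(i\omega)\rho e^{i\omega t/\epsilon}}{\Pi(u(t))}.$$
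As $b\to0$, $k(t)\to1-P(i\omega)$ uniformly in $t$ and $\epsilon$. Fix $b$ so that $|k(t)-m|<\delta$, and set $K(t)=K[k(t),\Pi(u(t))]$. Then $u$ solves (17), and (18) bounds the initial filter states.

Now $w=\Pi(u)-P(\epsilon\partial)u$, so the mean of $w$ over a period equals the mean of $\Pi(u)-u$. This difference vanishes when $|u|\le\rho$. When $|u|>\rho=|u-b|$, it is a negative multiple of $u$, and $\operatorname{Re}u>b/2$. The second case occupies a positive fraction of each period.

Hence $w$ has a nonzero mean that does not depend on $\epsilon$. The integral $\int_0^1w$ tends to this mean, and (16) applies.

(b) Put $\mu_0=P(i\omega)/\delta$ and $\vartheta=(1-|\mu_0|)/2>0$. Choose a $\mathcal C^1$ path $\mu:\mathbb R\to\mathbb C$ with $|\mu'|\le\vartheta$ as follows. It equals $1$ up to $\log\rho$, and then decreases along the real axis to $|\mu_0|$. Afterwards it stays in the disc of radius $|\mu_0|$, equals $\mu_0$ on some interval $[\ell-2,\ell+2]$, and is eventually zero.

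Let $\Pi_0(y)=\mu(\log|y|)y$, where a complex number acts on coordinates $3,\dots,n$ through its real part. On the initial real stretch, the Jacobian of $\Pi_0$ is symmetric, with eigenvalues $\mu$ and $\mu+\mu'$ in $[-1,1]$. Afterwards its norm is at most $|\mu|+|\mu'|\le1-\vartheta$.

Take a $\mathcal C^1$ scalar function $\psi$ that is supported in $\{|\log|y|-\ell|\le2\}$ and equals $1$ on $\{|\log|y|-\ell|\le1\}$. For a small $b>0$, the map
$$\Pi(y)=\Pi_0(y)+b(\delta^{-1}-\mu_0)\psi(y)$$
has the required properties. Also, $u=b+e^{\ell+i\omega t/\epsilon}$ stays in the smaller shell, so
$$\delta\,\Pi(u)=b+P(i\omega)(u-b)=P(\epsilon\partial)u.$$
This is (17). The mean of $w=(1-\delta)\Pi(u)$ is $(1-\delta)b/\delta\ne0$, and we conclude as in (a).

(c) With $K=I$, (17) becomes $P(\epsilon\partial)u=u^*$. In the first case $\mathbf u(0)=0$, so $|\Pi(u)|\le|u|\le R/2$ on $[0,s_0\epsilon]$ for some fixed $s_0>0$. There $e_1^\top w\le-R/2$.

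In the second case, let $-\lambda$ be a real root of $P$, and take $u=\epsilon^{-1}e^{-\lambda t/\epsilon}e_1$. By (18), the initial filter states are bounded. If $\rho$ is the level of $\Pi$, then $e_1^\top w\ge\rho$ until $t=\epsilon\lambda^{-1}\log(1/(\epsilon\rho))$. In both cases, (16) gives the claim. ∎

### C. Least Input for Any Controller

Keep the test setup, but let an arbitrary controller produce $v=\tau-\tau_0$, so that $w=K(v-u^*)$. Suppose that the plant has two modes. The controller then assigns a measurable $v$ to each piecewise constant mode signal $\varsigma:[0,1]\to\{-1,1\}$.

**Definition 1.** The controller is *non-instantaneous* if, for every $\nu>0$, there is $\Delta>0$ with the following property. For every $t\in[0,1]$, mode signals that agree on $[0,t)$ give inputs that differ by at most $\nu$ on $[0,t+\Delta]\cap[0,1]$.

This class contains every deterministic causal controller with a positive latency, however small, including discontinuous full-state feedback. It also contains (3) for each fixed $\epsilon$, because its states are Lipschitz in time, uniformly in $\varsigma$.

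**Theorem 3.** *Let $n\ge2$, $R>0$ and $0<\rho<\gamma_0R$. There are two constant modes $(K_\pm,u_\pm^*)$, with $K_\pm$ symmetric, $k_1I\preceq K_\pm\preceq k_2I$ and $|u^*_\pm|=R$, with the following property. For every non-instantaneous controller satisfying $|v|\le\rho$, some piecewise constant mode signal gives*
$$\mathrm{err}\ge\frac{\sqrt{k_1k_2}\,(R-\rho/\gamma_0)}{2(1+\|L\|)}.$$

The two modes are extremal cases of the Kantorovich inequality [16]. The switching rule is a one-direction evasion strategy of the kind used in differential games [17].

*Proof.* Choose $\phi\in[0,\pi/2)$ with $\cos\phi=1/\gamma_0$, and put $k_\pm=\sqrt{k_1k_2}\,e^{\pm i\phi}$. Then $|k_\pm-m|^2=m^2-k_1k_2=\delta^2$. Set
$$K_\pm=K[k_\pm,1],\qquad u_\pm^*=-Re^{\pm i\phi}.$$
Since $K_\pm$ is symmetric and $K_\pm e_1=k_\pm$,
$$e_1^\top w=\sqrt{k_1k_2}\,\big(R+v_1\cos\phi+\varsigma v_2\sin\phi\big). \tag{19}$$

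Let $\nu=(R-\rho/\gamma_0)/4$, and take $\Delta$ from Definition 1. We construct $\varsigma$ on consecutive intervals $J$ of length at most $\Delta$. Suppose that it is defined up to the start of $J$, and let $\hat v$ be the input obtained by continuing it with the value $1$.

The sign of $\hat v_2$ can be approximated in measure by step functions. So we can choose $\varsigma$ piecewise constant on $J$ with $\int_J\varsigma\hat v_2\ge-\nu|J|$. Whatever is chosen later, the final input differs from $\hat v$ by at most $\nu$ on $J$. Summing over the intervals gives $\int_0^1\varsigma v_2\ge-2\nu$.

By (19),
$$\int_0^1e_1^\top w\ge\sqrt{k_1k_2}\,(R-\rho/\gamma_0-2\nu).$$
The claim follows from (16). ∎

### D. Discussion

If $\rho>\gamma_0R$, choose $h<1/k_2$ with $\gamma_hR\le\rho$, and let $\Pi$ be the projection onto $\mathcal B_\rho(0)$. Theorem 1(ii) then gives recovery with compensation at most $\rho$. With Theorem 3, this makes $\gamma_0R$ the exact threshold for $n\ge2$. For $R<\rho<\gamma_0R$, each mode can be compensated on its own, but arbitrary switching between them cannot.

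As an example, let the inertia vary by a factor of four, with $k_1=1/4$ and $k_2=1$. The disc condition is then $a_1>\sqrt{a_0}/2$. Every non-instantaneous controller needs a compensation bound of at least $1.25R$. The DOB with $a_1^2=10a_0$ works with $1.33R$.

The results have several limits. We do not decide the case $\rho=\gamma_0R$, or the case where the minimum in (7) equals $\delta$. The bounds on $K$ and $u^*$ are hypotheses, so internal dynamics that affect them need a separate analysis. In particular, Corollary 1 concerns the attitude and makes no claim about the underactuated translation. Measurement noise and actuator dynamics are not modelled.

## VII. CONCLUSION

Under a disc condition and a saturation margin, the DOB of [1] with a common filter recovers an exponentially stable nominal trajectory for bounded measurable forces and inertia. The error is $O(\epsilon)$, with one extra logarithm when the filters peak, and it does not depend on how fast the modes change. For two or more inputs and radial saturation, the disc condition is necessary apart from its boundary case. The DOB can also be tuned to approach the least compensation bound available to any non-instantaneous controller. Extending the estimate to the translational motion is left for future work.
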